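\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Ellipsoidal Bounds for Neural Network Estimators:\\ A Proof by Half-Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the theorem of Hashemi, Fazlyab, and Ruths that a linear matrix inequality confines the output of a neural network to an ellipsoid when each block of the input lies in an ellipsoid of its own. The existing argument builds a quadratic constraint for the output, factors it, and passes through a second, nonlinear matrix inequality by a Schur complement. We remove these three steps. Evaluated at the state of the network followed by a unit vector, the given inequality places the output in a supporting half-space of the ellipsoid. Since the unit vector is arbitrary, the theorem follows at full strength.
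\end{abstract}

\section{Introduction}
A fault detector built on a learned model has to decide how much disagreement between prediction and measurement can be blamed on noise. When the model is a neural network fed with several past measurements, each measurement brings its own confidence ellipsoid, and the decision requires a set that contains every prediction consistent with all of them. Hashemi, Fazlyab, and Ruths \cite[Theorem~1]{HFR} showed that a linear matrix inequality (LMI) certifies an ellipsoid with this property, and they used it to bound the rate of false alarms.

Their result belongs to a line of work that describes activation functions by quadratic inequalities \cite{RSL,FMPsafety}. Its closest predecessor is due to Fazlyab, Morari, and Pappas, who treat one input ellipsoid: they derive the enclosure from a matrix inequality that is quadratic in the parameters of the output ellipsoid, and then convert that inequality to an LMI by a Schur complement \cite[Theorem~1 and Lemma~5]{FMPprob}. The proof in \cite{HFR} and the closed-loop analysis in \cite{Reach} take the same route. Later ellipsoidal bounds also start from a quadratic function of the output, either in a sum-of-squares certificate \cite{CLMP} or with the center fixed at the origin \cite{Kishida}. Polytopic bounds are treated separately, one half-space at a time, and need only a linear function of the output \cite{FMPsafety,Reach,KFG}.

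In this paper we observe that the LMI of \cite{HFR} is already a half-space certificate, valid in every direction with the same multipliers. This reduces the proof to one evaluation of the matrix in the hypothesis, with no auxiliary matrix and no lemma. The ingredients are classical. Discarding nonnegative multiples of the constraints is the elementary direction of the S-procedure \cite{BEFB}, as in \cite{HFR,FMPprob}, and writing a norm as a maximum over unit vectors is routine in robust optimization \cite{BEN}. Our contribution is their use for this LMI, which we have not seen in the earlier treatments. Appendix~\ref{app:comparison} compares the two proofs step by step.

\section{Background}
We write $(x,y)$ for the column obtained by stacking $x$ above $y$, and $\|\cdot\|$ for the Euclidean norm. For $\Sigma\succ0$, let
\begin{equation*}
\mathcal{E}(\mu,\Sigma)=\{y \mid (y-\mu)^\top\Sigma^{-1}(y-\mu)\leq 1\}.
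\end{equation*}
If $U$ is symmetric and invertible, this definition reads
\begin{equation}\label{eq:ellipsoid}
\mathcal{E}(-U^{-1}V,U^{-2})=\{y \mid \|Uy+V\|\leq 1\}.
\end{equation}

The network has $q$ input blocks $\gamma_i\in\mathbb{R}^{n_i}$ and $\ell$ hidden layers,
\begin{equation}\label{eq:NN}
\begin{aligned}
z^0&=(\gamma_1,\dots,\gamma_q),\\
z^{t+1}&=\phi(W^tz^t+b^t),\quad t=0,\dots,\ell-1,\\
\pi(z^0)&=W^\ell z^\ell+b^\ell\in\mathbb{R}^{n_\pi},
\end{aligned}
\end{equation}
where $\phi$ applies $s\mapsto\max(0,s)$ to each coordinate. The input $z^0$ ranges over
\begin{equation*}
\mathcal{X}=\mathcal{E}(\mu_1,\Sigma_1)\times\dots\times\mathcal{E}(\mu_q,\Sigma_q).
\end{equation*}
Put $\mathbf{z}=(z^0,\dots,z^\ell)$, and call $\xi=(\mathbf{z},1)$ the \emph{state} generated by $z^0$. The hidden layers satisfy $B\mathbf{z}=\phi(A\mathbf{z}+b)$, where $b=(b^0,\dots,b^{\ell-1})$ and
\begin{equation*}
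A=\begin{bmatrix}\mathrm{blkdiag}(W^0,\dots,W^{\ell-1})&0\end{bmatrix},\quad
B=\begin{bmatrix}0&I\end{bmatrix}.
\end{equation*}

\section{Bounding the Prediction}
We first recall the matrices that occur in the statement. They are those of \cite{HFR}, with the time index suppressed. Let $e$ be the last standard basis vector, so that $e^\top\xi=1$, and let $E_i$ be the coordinate selection with $E_i\xi=(\gamma_i,1)$. For a symmetric matrix $Q$, set
\begin{align*}
M_i&=E_i^\top\begin{bmatrix}-\Sigma_i^{-1}&\Sigma_i^{-1}\mu_i\\ \mu_i^\top\Sigma_i^{-1}&1-\mu_i^\top\Sigma_i^{-1}\mu_i\end{bmatrix}E_i,\\
M_{mid}(Q)&=\begin{bmatrix}A&b\\B&0\\0&1\end{bmatrix}^\top Q\begin{bmatrix}A&b\\B&0\\0&1\end{bmatrix}.
\end{align*}

\begin{definition}\label{def:QC}
The activations \emph{satisfy the quadratic constraint} $Q$ if $\xi^\top M_{mid}(Q)\,\xi\geq0$ for every state $\xi$ generated by an input in $\mathcal{X}$.
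\end{definition}

This property is a hypothesis of the theorem in \cite{HFR}, as it is here. For completeness, Appendix~\ref{app:relu} verifies it for the standard ReLU constraints.

\begin{theorem}[Hashemi, Fazlyab, and Ruths]\label{thm:main}
Let the activations of \eqref{eq:NN} satisfy the quadratic constraint $Q$. Let $\tau\in\mathbb{R}^q_+$, $U\in\mathbb{R}^{n_\pi\times n_\pi}$, and $V\in\mathbb{R}^{n_\pi}$ be such that
\begin{equation}\label{eq:LMI}
M=\begin{bmatrix}\sum_{i=1}^q\tau_iM_i+M_{mid}(Q)-ee^\top&F^\top\\ F&-I_{n_\pi}\end{bmatrix}\preceq0,
\end{equation}
where $F=\begin{bmatrix}0&UW^\ell&Ub^\ell+V\end{bmatrix}$. Then $\|U\pi(z^0)+V\|\leq1$ for all $z^0\in\mathcal{X}$. In particular, if $U$ is symmetric and invertible, then $\pi(z^0)\in\mathcal{E}(-U^{-1}V,U^{-2})$.
\end{theorem}

\begin{proof}
Let $\xi$ be the state generated by $z^0\in\mathcal{X}$, and let $u\in\mathbb{R}^{n_\pi}$ be a unit vector. Since $F\xi=U\pi(z^0)+V$ and $e^\top\xi=u^\top u=1$,
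\begin{align*}
0\geq\begin{bmatrix}\xi\\u\end{bmatrix}^\top\! M\begin{bmatrix}\xi\\u\end{bmatrix}
={}&\sum_{i=1}^q\tau_i\big[1-(\gamma_i-\mu_i)^\top\Sigma_i^{-1}(\gamma_i-\mu_i)\big]\\
&+\xi^\top M_{mid}(Q)\,\xi\\
&+2\big[u^\top(U\pi(z^0)+V)-1\big].
\end{align*}
On the right, the first line is nonnegative because $z^0\in\mathcal{X}$ and $\tau\geq0$, and the second is nonnegative by Definition~\ref{def:QC}. Hence
\begin{equation}\label{eq:halfspace}
u^\top(U\pi(z^0)+V)\leq1.
\end{equation}
Maximizing over unit vectors $u$ gives $\|U\pi(z^0)+V\|\leq1$, and \eqref{eq:ellipsoid} gives the last assertion.
\end{proof}

\begin{remark}
In \cite{HFR}, $U$ is symmetric, and its invertibility is implicit in the notation $\mathcal{E}(-U^{-1}V,U^{-2})$. Theorem~\ref{thm:main} therefore contains that statement for every depth, every number of input ellipsoids, and every allowed choice of multipliers. The norm bound also covers singular $U$, which \eqref{eq:LMI} does not exclude.
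\end{remark}

The proof also explains why the certificate is linear: each half-space condition \eqref{eq:halfspace} is affine in $(U,V)$, and the output is never squared. As in \cite{HFR}, one can maximize $\log\det U$ over $U\succ0$, $V$, $\tau\geq0$, and a convex cone of valid $Q$, subject to \eqref{eq:LMI}, to find a small enclosing ellipsoid.

\subsection{Application to Anomaly Detection}
We recall how the theorem yields the false alarm bound of \cite[Proposition~1]{HFR}; both the result and its argument are from that paper. The measurements are $y_k=y_k^*+v_k$, where the noise vectors $v_k$ are independent and each lies in $\mathcal{V}=\mathcal{E}(0,\bar\Sigma_v)$ with probability $\bar p$. Modeling error is neglected, so that in normal operation
\begin{equation}\label{eq:exact}
y^*_{k+1}=\pi(y_k^*,\dots,y_{k-N}^*).
\end{equation}
Let $\hat{\mathcal{E}}_{k+1}$ be an ellipsoid certified by Theorem~\ref{thm:main} with $q=N+1$, $\mu_i=y_{k-i+1}$, and $\Sigma_i=\bar\Sigma_v$. The detector raises an alarm when $y_{k+1}$ lies outside the Minkowski sum $\hat{\mathcal{E}}_{k+1}\oplus\mathcal{V}$.

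\begin{proposition}
Under \eqref{eq:exact}, an alarm occurs at time $k+1$ with probability at most $1-\bar p^{N+2}$.
\end{proposition}

\begin{proof}
With probability $\bar p^{N+2}$, all of $v_{k-N},\dots,v_{k+1}$ lie in $\mathcal{V}$. On that event $(y_k^*,\dots,y_{k-N}^*)\in\mathcal{X}$, because $\mathcal{V}=-\mathcal{V}$. Theorem~\ref{thm:main} and \eqref{eq:exact} give $y_{k+1}^*\in\hat{\mathcal{E}}_{k+1}$. Adding $v_{k+1}$ shows that there is no alarm.
\end{proof}

\section{Conclusion}
The LMI that propagates several ellipsoids through a neural network can be used exactly as it is written. Its last block of coordinates represents a direction in the output space, and inserting a unit vector there gives a supporting half-space of the prediction ellipsoid. The bound and the semidefinite program remain those of \cite{HFR}, while their justification becomes a single scalar inequality.

\begin{thebibliography}{99}

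\bibitem{HFR}
N.~Hashemi, M.~Fazlyab, and J.~Ruths, ``Performance bounds for neural network estimators: Applications in fault detection,'' arXiv:2103.12141, 2021.

\bibitem{RSL}
A.~Raghunathan, J.~Steinhardt, and P.~Liang, ``Semidefinite relaxations for certifying robustness to adversarial examples,'' arXiv:1811.01057, 2018.

\bibitem{FMPsafety}
M.~Fazlyab, M.~Morari, and G.~J. Pappas, ``Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming,'' arXiv:1903.01287, 2019.

\bibitem{FMPprob}
M.~Fazlyab, M.~Morari, and G.~J. Pappas, ``Probabilistic verification and reachability analysis of neural networks via semidefinite programming,'' arXiv:1910.04249, 2019.

\bibitem{Reach}
H.~Hu, M.~Fazlyab, M.~Morari, and G.~J. Pappas, ``Reach-SDP: Reachability analysis of closed-loop systems with neural network controllers via semidefinite programming,'' arXiv:2004.07876, 2020.

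\bibitem{CLMP}
T.~Chen, J.-B. Lasserre, V.~Magron, and E.~Pauwels, ``Semialgebraic representation of monotone deep equilibrium models and applications to certification,'' arXiv:2106.01453, 2021.

\bibitem{Kishida}
M.~Kishida, ``Distributionally robust safety verification of neural networks via worst-case CVaR,'' arXiv:2509.17413, 2025.

\bibitem{KFG}
E.~Khalife, M.~Farhood, and P.-L. Garoche, ``Quadratic characterizations for reachability analysis of neural networks,'' arXiv:2605.20482, 2026.

\bibitem{BEFB}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{BEN}
A.~Ben-Tal, L.~El~Ghaoui, and A.~Nemirovski, \emph{Robust Optimization}. Princeton University Press, 2009.

\bibitem{BV}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.

\end{thebibliography}

\appendices

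\section{Comparison of the half-space proof with the Schur complement proof}\label{app:comparison}
Write $P=\sum_i\tau_iM_i+M_{mid}(Q)$. The proof in \cite{HFR}, like that in \cite{FMPprob}, has five steps:
\begin{enumerate}
\item Check that $\xi^\top P\xi\geq0$.
\item Build a matrix $M_{out}$ from the last layer and the blocks $U^2$, $UV$, and $V^\top V-1$, and show that $\xi^\top M_{out}\,\xi\leq0$ expresses membership in the output ellipsoid.
\item Establish the factorization $M_{out}=F^\top F-ee^\top$.
\item Use the Schur complement to pass between \eqref{eq:LMI} and
\begin{equation}\label{eq:old}
P+M_{out}\preceq0.
\end{equation}
\item Evaluate \eqref{eq:old} at $\xi$.
\end{enumerate}
The proof of Theorem~\ref{thm:main} keeps the first step and one evaluation. In place of steps 2--4 it uses only $\|w\|=\max_{\|u\|=1}u^\top w$.

The Schur complement is not being taken implicitly. It amounts to maximizing the quadratic form of $M$ over all $u$, with maximizer $u=F\xi$ \cite[Appendix~A.5.5]{BV}. Our proof needs the form to be nonpositive only where $e^\top\xi=\|u\|=1$, and this weaker condition does not imply \eqref{eq:old}.

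To see this, take one neuron $\pi(\gamma)=h=\max(0,\gamma)$ with $|\gamma|\leq1$. Let $V=0$ and $\tau>0$, and let $Q$ represent $2\tau h(\gamma-h)$, which vanishes on the graph of the ReLU. At an arbitrary point $(\gamma,h,1,u)$ with $|u|=1$, the quadratic form of $M$ equals
\begin{equation*}
-\tau(\gamma-h)^2-\tau\Big(h-\frac{Uu}{\tau}\Big)^2+\tau+\frac{U^2}{\tau}-2.
\end{equation*}
For $\tau=3/2$ and $U=1/2$ this is at most $-1/3$, so the half-space argument applies. Yet \eqref{eq:old} fails, because the last diagonal entry of $P+M_{out}$ is $\tau-1>0$. The example serves only to distinguish the two arguments; we do not claim smaller optimal ellipsoids.

\section{Validity of the ReLU constraints}\label{app:relu}
Let $s=A\mathbf{z}+b$ and $h=B\mathbf{z}=\phi(s)$, so that $\xi^\top M_{mid}(Q)\,\xi$ is the quadratic form of $Q$ at $(s,h,1)$. Since $h_j=\max(0,s_j)$ and $s_j-h_j=\min(0,s_j)$, we have
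\begin{gather*}
h_j(s_j-h_j)=0,\qquad h_j\geq0,\qquad h_j-s_j\geq0,\\
(h_i-h_j)\big[(s_i-h_i)-(s_j-h_j)\big]\geq0.
\end{gather*}
The last inequality holds because $\max(0,\cdot)$ and $\min(0,\cdot)$ are both nondecreasing.

If neuron $j$ is active throughout $\mathcal{X}$, then $h_j-s_j$ and its square vanish. If it is inactive throughout $\mathcal{X}$, then $h_j$ and its square vanish. The pairwise expression vanishes when both neurons are always active or both are always inactive.

Consequently, Definition~\ref{def:QC} holds for every $Q$ whose quadratic form combines these expressions with arbitrary weights on those that vanish and nonnegative weights on the rest. These are the relations from which the global and local ReLU constraints of \cite[Lemmas~3 and~4]{FMPsafety} are assembled.

\end{document}
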